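# Distributed Stochastic Optimization under Arbitrary Variance Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Averaging (FedAvg) is known to achieve a linear speedup on smooth nonconvex problems under the ABC condition, which lets the gradient variance grow linearly with the local optimality gap. We allow the variance to be any nondecreasing function of that gap, and assume no higher moments. We prove an $O(T^{-1/2})$ bound in probability for unmodified FedAvg and show that its leading term is tight for constant stepsizes. We then give a method whose guarantee holds in expectation and which needs up to $n$ times fewer rounds with $n$ agents. A lower bound for all randomized algorithms matches its leading term, up to constant factors in the problem parameters. Two thresholds follow. Constant-stepsize FedAvg has a linear speedup exactly when the variance grows at most linearly, while the best algorithm has one exactly when the variance grows at most quadratically.

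## I. Introduction

A server and $n$ agents aim to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is $L$-smooth and bounded below. Agent $i$ can draw $Q$ stochastic gradients $g_i(x;\xi)$ of $f_i$ per communication round. Let $f^*$ and $f_i^*$ denote the infima, and write

$$u_i(x):=f_i(x)-f_i^*,\qquad F(x):=f(x)-f^*,\qquad \sigma_f^*:=f^*-\frac1n\sum_i f_i^*.$$

Huang, Li, and Pu [1] analyzed FedAvg [3] and SCAFFOLD [4] without a bound on gradient dissimilarity, under the ABC condition [5], [6]:

$$\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le Cu_i(x)+D.\tag{2}$$

Their main theorem bounds $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2$ after $T$ rounds of FedAvg. Let $\Delta=F(x_0)$ and $S=\Delta+\sigma_f^*$. In the form later given in [2, Theorem 2], the bound under full participation is

$$O\left(\sqrt{\frac{L\Delta(D+CS)}{nQT}}+\Big(\frac{L^2\Delta^2[(L+C)S+D/Q]}{T^2}\Big)^{1/3}+\frac{(L+C)\Delta}{T}\right).\tag{3}$$

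These proofs use the linearity of (2) twice. It closes a recursion for $\mathbb EF(x_t)$, and it makes the total variance bound independent of how the gap is divided among the agents. Both properties fail under faster growth, which occurs already for score-function estimators (Remark 1). In particular, one agent can have a gap of order $nS$ and produce nearly all of the noise. This paper determines what replaces (3) under an arbitrary growth law.

### A. Main Contribution

First, we extend the FedAvg bound to every nondecreasing growth function (Theorem 1). The guarantee holds in probability. This is unavoidable, since beyond (2) the expected squared gradient norm of FedAvg can be infinite (Theorem 4). Under (2), our proof also gives (3) in expectation, with $L+C$ reduced to $L+C/Q$.

Second, we give a method that converges in expectation for every growth function and has no $T^{-2/3}$ term (Theorem 2). Its leading term depends on the mean of the agents' standard deviations, where that of FedAvg depends on their root mean square. The method does not know the local gaps or which agents are noisy.

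Third, we prove lower bounds for both leading terms (Theorems 3 and 4). They identify exactly which growth functions permit a linear speedup (Corollary 1). Table I shows the case of power laws.

**Table I.** Rounds needed to reach gradient norm $\varepsilon$ as $\varepsilon\to0$, in units of $L\Delta/(nQ\varepsilon^4)$, when the variance is at most $Cu_i^p+D$ with $C>0$. Hidden constants depend only on $p$.

| Method | Growth | Leading factor | Linear speedup |
|---|---|---|---|
| FedAvg [1], [2] | $p=1$ | $O(D+CS)$ | yes |
| FedAvg, constant stepsize and confidence (this work) | any $p>0$ | $\Theta(D+CS^pn^{(p-1)_+})$ | iff $p\le1$ |
| Best algorithm (this work) | any $p>0$ | $\Theta(D+CS^pn^{(p-2)_+})$ | iff $p\le2$ |

### B. Related Works

The analysis of [1] has been extended to partial participation [2] and to decentralized momentum methods [7], still under (2). Under bounded variance, momentum removes the $T^{-2/3}$ term [8].

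On a single machine, noise bounded by a general function of the objective value appears in [9], [10], so that idea is not ours. Asymptotic results under nearly arbitrary noise are given in [11]. Variance growing quadratically with the distance from $x_0$ leads to complexity $\varepsilon^{-6}$ [12], [13]. These works do not address the dependence on $n$.

The closest precedent for our second result is [14]. There the mean of the standard deviations governs the total sample count when the noise levels are known constants and the agents use different batch sizes. In our setting all agents have the same sampling budget, and their noise levels are unknown, unbounded, and change along the trajectory. Client-specific averaging windows are studied in [15] for prescribed drift.

We borrow several tools:

- stopping at a sublevel set [16];
- normalized momentum [17], with AdaGrad-type weights computed from differences of two samples [18];
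- a final validation phase [19];
- Davis's inequality [20] and its proof through online learning [21];
- the single-machine lower bound of [22].

## II. Relaxed Conditions

**Assumption 1.** Every oracle call uses a fresh independent sample $\xi$. There is a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ such that, for all $i$ and $x$,

$$\mathbb E g_i(x;\xi)=\nabla f_i(x),\qquad \mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\varphi(u_i(x))^2.$$

Condition (2) is the case $\varphi(u)^2=Cu+D$. We require neither continuity of $\varphi$ nor any limit on its growth.

**Remark 1.** Let $\ell_i\ge0$ be unbounded and $\kappa$-Lipschitz, and let $f_i(x)=\mathbb E\ell_i(x+\xi)$ with $\xi\sim\mathcal N(0,I_d)$. Then $f_i$ is smooth and $g_i=\ell_i(x+\xi)\xi$ is unbiased [23]. We have $|\ell_i(x+\xi)-f_i(x)|\le\kappa(\|\xi\|+\sqrt d)$ and $\|\nabla f_i\|\le\kappa$. Hence the standard deviation of $g_i$ is $\sqrt d\,f_i(x)+O(1)$, uniformly in $x$. The variance is quadratic in the gap, and (2) fails.

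**Assumption 2.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. Moreover, $F(x_0)\le\Delta$ and $\sigma_f^*\le H$, where $L,\Delta>0$ and $H\ge0$.

From now on $S:=\Delta+H$. We denote by $\mathcal P$ the class of problems, in any finite dimension, that satisfy both assumptions for given $n,\varphi,L,\Delta,H$.

We use the identity $\frac1n\sum_iu_i=F+\sigma_f^*$ and the following standard consequences of smoothness (see [1]):

$$\|\nabla f_i\|^2\le2Lu_i,\qquad\|\nabla f\|^2\le2LF,\qquad u_i(y)\le2u_i(x)+L\|y-x\|^2.\tag{4}$$

## III. Measuring the Noise across Agents

A bound on $F$ controls only the mean of the local gaps. We therefore define

$$\mu(v):=\sup_w\frac1n\sum_i\varphi(w_i),\qquad \nu(v)^2:=\sup_w\frac1n\sum_i\varphi(w_i)^2,$$

where both suprema range over $w\in[0,\infty)^n$ with $\frac1n\sum_iw_i\le v$. These functions are finite and nondecreasing, and $\mu^2\le\nu^2\le n\mu^2$.

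**Lemma 1.** Let $v>0$.

(a) There is $k\in\{1,\dots,n\}$ with $\frac kn\varphi(nv/k)\ge\mu(v)/3$. The same holds for the pair $(\varphi^2,\nu^2)$.

(b) $\sup_n\mu(v)<\infty$ if and only if $\varphi(u)=O(1+u)$. Likewise, $\sup_n\nu(v)<\infty$ if and only if $\varphi(u)^2=O(1+u)$.

(c) If $\varphi(u)^2=Cu^p+D$, then $\nu(v)^2=D+Cv^pn^{(p-1)_+}$, and $\mu(v)^2$ is within a factor $2$ of $D+Cv^pn^{(p-2)_+}$.

*Proof.* See Appendix A-1.

## IV. Convergence Analysis for FedAvg

**Algorithm 1 (FedAvg).** In round $t$, each agent sets $x_{i,t}^0=x_t$ and computes

$$x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha g_i(x_{i,t}^\ell;\xi_{i,t}^\ell),\qquad 0\le\ell<Q.$$

The server then sets $x_{t+1}=\frac1n\sum_ix_{i,t}^Q$.

### A. Convergence Results: FedAvg

Put $\nu_*:=\nu(5S)$, and let $\Gamma\ge0$ satisfy

$$\nu(4S+z)^2\le\nu_*^2+\Gamma z\qquad\text{for }0\le z\le nS.\tag{5}$$

The choice $\Gamma=\nu((n+4)S)^2/S$ always works. If $\varphi(u)^2=Cu+D$, then $\Gamma=C$ works.

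**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1]$, and set (with $1/0=\infty$)

$$\alpha=\min\left\{\frac1{8QL},\ \frac1{3\Gamma},\ \sqrt{\frac{\delta n\Delta}{100LQT\nu_*^2}},\ \Big(\frac{\delta\Delta}{3200L^2Q^2T(QLS+\nu_*^2)}\Big)^{1/3}\right\}.$$

(a) With probability at least $1-\delta$, the average $\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2$ is at most

$$\frac{4\Delta}{\alpha QT}=O\left(\sqrt{\frac{L\Delta\nu_*^2}{\delta nQT}}+\Big(\frac{L^2\Delta^2(LS+\nu_*^2/Q)}{\delta T^2}\Big)^{1/3}+\frac{(L+\Gamma/Q)\Delta}{T}\right).\tag{6}$$

(b) If $\varphi(u)^2=Cu+D$, $\Gamma=C$, and $\delta=1$, then (6) also bounds $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2$.

The hidden constant is numerical.

*Proof.* See Appendix A-4.

**Remark 2.** Keeping the server iterates in a sublevel set is not enough. A stepsize that gives a linear speedup controls the average of $n$ noises, while each local iterate receives its own noise in full. Our proof lets the mean local gap rise to order $nS$ and charges these excursions to the client drift. The values of $\nu$ above $5S$ therefore affect only the $1/T$ term.

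### B. Supporting Lemmas

Let $\eta:=\alpha Q$, and let $\zeta_{i,t}^\ell$ be the gradient noise in local step $(t,\ell)$. Define

$$M_{i,t}^\ell:=\sum_{j<\ell}\zeta_{i,t}^j,\qquad \bar M_t:=\frac1n\sum_iM_{i,t}^Q,\qquad W_t:=\max_{\ell\le Q}\frac1n\sum_i\|M_{i,t}^\ell\|^2,$$

$$R_t^\ell:=\frac1n\sum_i\|x_{i,t}^\ell-x_t\|^2,\qquad R_t:=\max_{\ell\le Q}R_t^\ell,\qquad Y_t:=\eta L^2R_t+L\alpha^2\|\bar M_t\|^2.$$

**Lemma 2.** If $\eta L\le1/8$, then for arbitrary noise vectors,

$$R_t\le6\eta^2L(F(x_t)+H)+3\alpha^2W_t,\tag{7}$$

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\alpha\langle\nabla f(x_t),\bar M_t\rangle+\frac32Y_t.\tag{8}$$

*Proof.* See Appendix A-2.

Call step $(t,\ell)$ *regular* if $F(x_t)\le2\Delta$ and $LR_t^\ell\le nS$. The *auxiliary process* is FedAvg run with the same samples, except that all agents use exact gradients in every step that is not regular. If all its steps are regular, it coincides with FedAvg. Let $I_t:=\mathbf 1\{F(x_t)\le2\Delta\}$.

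**Lemma 3.** If $\eta L\le1/8$ and $\alpha\Gamma\le1/3$, the auxiliary process satisfies $\mathbb EW_t\le4n\,\mathbb E\|\bar M_t\|^2$ and

$$\mathbb E[I_tY_t]\le\mathcal E:=\frac{L\alpha^2Q\nu_*^2}{n}+32L^2\alpha^3Q^2(QLS+\nu_*^2).$$

*Proof.* See Appendix A-3.

## V. Convergence Analysis for Adaptive Momentum

To replace $\nu$ by $\mu$, we let noisy agents average their gradients over longer periods. This biases their estimates, but each bias enters the global estimate with weight only $1/n$. Each agent learns its averaging period from its own samples.

A *batch gradient* is the mean of $B$ oracle calls by one agent at one point. It costs $\lceil B/Q\rceil$ rounds.

**Algorithm 2.** The inputs are $x_0$, $B$, $m\in\{1,n\}$, and a multiple $N$ of $m^2$. Set

$$\gamma:=\frac18\sqrt{\frac{\Delta}{LN}},\qquad r:=L\gamma,\qquad\beta(z):=\Big(1+\frac{\sqrt z}{nr}\Big)^{-1}.$$

The method runs $N/m^2$ epochs. An epoch has $m$ blocks, and a block has $m$ steps.

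1. At the start of an epoch, agent $i$ sets $Z_i=0$.
2. At the start of a block, agent $i$ fixes $\beta_i=\beta(Z_i)$ for that block. It sets $q_i$ to the mean of $m$ batch gradients at the current point.
3. In step $t$, agent $i$ draws two batch gradients $G_i,G_i'$ at $x_t$ and updates
$$q_i\leftarrow(1-\beta_i)q_i+\beta_iG_i,\qquad Z_i\leftarrow Z_i+\|G_i-G_i'\|^2/m.$$
The server forms $\bar q_t=\frac1n\sum_iq_i$ and sets $x_{t+1}=x_t-\gamma\bar q_t/\|\bar q_t\|$, with $0/0=0$.
4. After $N$ steps, the server draws $J=\lceil2\log_2N\rceil$ candidates independently and uniformly from $x_0,\dots,x_{N-1}$. It estimates $\nabla f$ at each by averaging $mJ$ new batch gradients per agent. The output $\hat x$ is a candidate whose estimate has the smallest norm.

### A. Convergence Results: Adaptive Momentum

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $(m,\tau)$ be either $(n,\mu(5S))$ or $(1,\nu(5S))$, and let $0<\varepsilon^2\le L\Delta/m^5$. Let $N$ be the least multiple of $m^2$ with $N\ge5000L\Delta/\varepsilon^2$, and set $B=\max\{1,\lceil\tau^2/(nr^2)\rceil\}$.

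Then Algorithm 2 achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ within

$$T=O\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\,\tau^2}{nQ\varepsilon^4}\right)\tag{9}$$

rounds. The hidden constant is numerical.

*Proof.* See Appendix B-3.

**Remark 3.** For $m=1$ the method is normalized minibatch SGD with validation, and (9) holds for all $\varepsilon^2\le L\Delta$. For $m=n$ the leading term improves by the factor $\nu(5S)^2/\mu(5S)^2$. This factor is of order $n$ under the quadratic growth of Remark 1. In both cases the method uses $\varphi$ only through the number $\tau$.

### B. Supporting Lemmas

The first lemma is a dimension-free form of Davis's inequality [20], [21]. It involves the realized noise, so the agents never need accurate estimates of their variances. This is why second moments suffice.

**Lemma 4.** Integrable martingale differences $\zeta_1,\dots,\zeta_K$ in $\mathbb R^d$ satisfy

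$$\mathbb E\Big\|\sum_k\zeta_k\Big\|\le3\,\mathbb E\Big(\sum_k\|\zeta_k\|^2\Big)^{1/2}.$$

*Proof.* See Appendix B-1.

**Lemma 5.** In the setting of Theorem 2, condition on the history up to the start of an epoch whose first point $y$ satisfies $F(y)\le2\Delta$.

(a) At every point within distance $m^2\gamma$ of $y$, the average of one batch gradient per agent has variance at most $mr^2$.

(b) The errors $e_t:=\bar q_t-\nabla f(x_t)$ satisfy $\mathbb E\sum_{t\in\text{epoch}}\|e_t\|\le12m^2r$.

*Proof.* See Appendix B-2.

## VI. Lower Bounds

In this section $n\ge2$. A *$T$-round algorithm*, for $T\ge1$, is any randomized procedure that makes at most $QT$ adaptive oracle calls per agent and outputs a point. Its communication is unrestricted.

It is an *averaging algorithm* if it always queries all agents at a common point and observes only the mean response. Minibatch SGD with any server-side stepsize rule, momentum, or clipping is of this kind. So is Algorithm 2 with $m=1$.

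**Theorem 3.** There is a numerical $c>0$ with the following property. Let $\varepsilon^2\le cL\Delta/n$, and suppose that a $T$-round algorithm achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ on every problem in $\mathcal P$. Then

$$T\ge c\,\frac{L\Delta\,\mu(S/2)^2}{nQ\varepsilon^4}.$$

For an averaging algorithm, the same holds with $\nu$ in place of $\mu$.

*Proof.* See Appendix C-2.

**Theorem 4.** Fix $Q,T\ge1$ and any constant stepsize $\alpha>0$ for FedAvg.

(a) On some problem in $\mathcal P$, with probability at least $0.99$,

$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\frac18\min\left\{L\Delta,\sqrt{\frac{L\Delta\,\nu(S/2)^2}{nQT}}\right\}.$$

(b) Suppose that $\varphi(\Delta)>0$ and that no affine function bounds $\varphi^2$ from above. Then on some problem in $\mathcal P$, $\mathbb E\|\nabla f(x_t)\|^2=\infty$ whenever $tQ\ge2$.

*Proof.* See Appendix C-3.

The upper bounds use the argument $5S$ and the lower bounds use $S/2$. For every $\varphi$, the leading terms thus match after multiplying $(\Delta,H)$ by $10$. If $\varphi(2u)\le K\varphi(u)$ for all $u$, as for power laws, they match up to a factor depending only on $K$.

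Say that a method has a *linear speedup* if there is $A$, independent of $n$, such that $A/(nQ\varepsilon^4)$ rounds suffice on $\mathcal P$ for each $n$ and all sufficiently small $\varepsilon$. For FedAvg we ask only that some server iterate have gradient norm at most $\varepsilon$ with probability at least $2/3$. For a general algorithm we ask that $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

**Corollary 1.** FedAvg with a constant stepsize tuned to $\mathcal P$ has a linear speedup if and only if $\varphi(u)^2=O(1+u)$, which is the ABC condition. Some algorithm has a linear speedup if and only if $\varphi(u)^2=O(1+u^2)$.

*Proof.* Combine Lemma 1(b) with Theorems 1(a) and 4(a) for the first claim, and with Theorems 2 and 3 for the second. ∎

## VII. Conclusions

The $T^{-1/2}$ rate of FedAvg persists, in probability, under arbitrary growth of the variance with the local gap. The growth law determines the dependence on the number of agents. The ABC condition is the exact limit of linear speedup for constant-stepsize FedAvg, and quadratic growth is the exact limit for general algorithms.

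Our lower bounds concern only the leading terms. We also do not know how far the range $\varepsilon^2\le L\Delta/n^5$ in Theorem 2 can be enlarged.

## Appendix A. Proofs for FedAvg

### 1. Proof of Lemma 1

(a) Let $a=\max_k\frac kn\varphi(nv/k)$, and let $w$ be feasible. If $w_i\le v$, then $\varphi(w_i)\le\varphi(v)\le a$. Otherwise $k=\lfloor nv/w_i\rfloor$ lies in $\{1,\dots,n\}$ and satisfies $k\ge nv/(2w_i)$, so

$$\varphi(w_i)\le\varphi(nv/k)\le na/k\le2aw_i/v.$$

Averaging over $i$ gives $\mu(v)\le3a$. The argument applies equally to $\varphi^2$.

(b) If $\varphi(u)\le a+bu$, then $\mu(v)\le a+bv$. Conversely, $\sup_n\mu(v)\le a$ gives $\varphi(nv)\le an$ for all $n$. Monotonicity then gives $\varphi(u)\le a(1+u/v)$. The same reasoning applies to $\varphi^2$.

(c) The supremum of $\frac1n\sum_iw_i^p$ is $v^pn^{(p-1)_+}$, by concavity for $p\le1$ and by convexity for $p\ge1$. For $\mu$, note that $\varphi(u)$ lies between the maximum and the sum of $\sqrt D$ and $\sqrt C\,u^{p/2}$. ∎

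### 2. Proof of Lemma 2

Minkowski's inequality, smoothness, and (4) give

$$\sqrt{R_t}\le\eta\Big(\sqrt{2L(F(x_t)+H)}+L\sqrt{R_t}\Big)+\alpha\sqrt{W_t}.$$

Rearranging and squaring proves (7), since $2(8/7)^2\le3$.

Next, write $\nabla_t=\nabla f(x_t)$. Then $x_{t+1}-x_t=-\eta(\nabla_t+b_t)-\alpha\bar M_t$, where

$$b_t=\frac1{nQ}\sum_{i}\sum_{\ell<Q}\big[\nabla f_i(x_{i,t}^\ell)-\nabla f_i(x_t)\big],\qquad\|b_t\|^2\le L^2R_t.$$

By smoothness and $|\langle\nabla_t,b_t\rangle|\le\frac14\|\nabla_t\|^2+\|b_t\|^2$,

$$\begin{aligned}F(x_{t+1})-F(x_t)\le{}&-\tfrac34\eta\|\nabla_t\|^2+\eta\|b_t\|^2-\alpha\langle\nabla_t,\bar M_t\rangle\\&+\tfrac32L\big(\eta^2\|\nabla_t\|^2+\eta^2\|b_t\|^2+\alpha^2\|\bar M_t\|^2\big).\end{aligned}$$

Now (8) follows from $\frac32L\eta\le\frac3{16}$. ∎

### 3. Proof of Lemma 3

Whether a step is regular is determined before its samples are drawn. In a regular step, (4) gives

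$$\frac1n\sum_iu_i(x_{i,t}^\ell)\le2(2\Delta+H)+LR_t^\ell\le4S+LR_t^\ell.$$

By (5), the agents' mean conditional variance is then at most $\nu_*^2+\Gamma LR_t^\ell\le\nu_*^2+\Gamma nS$. In every other step the noise is zero. Since the gradients are Lipschitz, all iterates are square integrable.

Put $\rho_t=\mathbb E[I_tR_t]$ and $V_t=\frac1{nQ}\sum_{i,\ell}\mathbb E\|\zeta_{i,t}^\ell\|^2$. We have

$$V_t\le\nu_*^2+\Gamma L\rho_t,\qquad\mathbb E[I_t(F(x_t)+H)]\le2S.\tag{10}$$

The noises are orthogonal across agents and steps, so $\mathbb E\|\bar M_t\|^2=QV_t/n$. Doob's inequality for the $\mathbb R^{nd}$-valued martingale $\ell\mapsto(M_{i,t}^\ell)_i$ gives $\mathbb EW_t\le4QV_t$. This proves the first claim.

From (7) and (10),

$$\rho_t\le12\eta^2LS+12\alpha^2Q(\nu_*^2+\Gamma L\rho_t).$$

As $12\alpha^2Q\Gamma L\le1/2$, we obtain $\rho_t\le24\alpha^2Q(QLS+\nu_*^2)$. Finally, using $\alpha\Gamma\le1/3$,

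$$\mathbb E[I_tY_t]\le\eta L^2\rho_t+\frac{L\alpha^2QV_t}{n}\le\frac43\eta L^2\rho_t+\frac{L\alpha^2Q\nu_*^2}{n}\le\mathcal E.\qquad∎$$

### 4. Proof of Theorem 1

The stepsize satisfies the hypotheses of Lemma 3 and ensures $T\mathcal E\le\delta\Delta/50$.

(a) Consider the auxiliary process, in which $\bar M_t=I_t\bar M_t$. We exclude three events.

1. The event $\sum_{t<T}I_tY_t>\Delta/3$ has probability at most $3T\mathcal E/\Delta$, by Markov's inequality.
2. The partial sums of $\alpha\langle\nabla f(x_t),\bar M_t\rangle$ form a martingale. Since $\|\nabla f(x_t)\|^2\le4L\Delta$ when $I_t=1$, its final variance is at most $4\Delta T\mathcal E$. By the maximal inequality, some partial sum exceeds $\Delta/2$ in absolute value with probability at most $16T\mathcal E/\Delta$.
3. The event that $3L\alpha^2W_t>nS/2$ for some $t<T$ has probability at most
$$\sum_{t<T}\frac{6L\alpha^2\mathbb EW_t}{nS}\le\frac{24T\mathcal E}{\Delta}.$$

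The total probability is at most $43T\mathcal E/\Delta\le\delta$.

Suppose that none of these events occurs. If $I_0=\dots=I_k=1$ with $k<T$, then summing (8) yields

$$F(x_{k+1})+\frac\eta2\sum_{t\le k}\|\nabla f(x_t)\|^2\le2\Delta,\tag{11}$$

so $I_{k+1}=1$. Since $I_0=1$, (11) holds for all $k<T$. Then (7) gives $LR_t\le\frac3{16}S+\frac12nS\le nS$ for all $t<T$. Every step is therefore regular, and the auxiliary process equals FedAvg. Taking $k=T-1$ in (11) proves (6).

(b) Consider FedAvg itself, and redefine $I_t\equiv1$. The iterates are square integrable, because the variance grows at most quadratically in $\|x\|$. If $\mathbb EF(x_t)\le2\Delta$, then (2) and (4) give

$$V_t\le D+C(4S+L\rho_t)\le\nu_*^2+CL\rho_t.$$

Thus (10) holds, and the calculation following it gives $\mathbb EY_t\le\mathcal E$. Taking expectations in (8), we obtain by induction on $k<T$ that

$$\mathbb EF(x_{k+1})+\frac\eta2\sum_{t\le k}\mathbb E\|\nabla f(x_t)\|^2\le\Delta+\frac32T\mathcal E\le2\Delta.\qquad∎$$

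## Appendix B. Proofs for Adaptive Momentum

We use twice the following elementary fact, with $0/0=0$. If $0=z_0\le z_1\le\dots\le z_K$, then

$$\sum_{k=1}^K\frac{z_k-z_{k-1}}{\sqrt{z_k}}\le2\sqrt{z_K}.\tag{12}$$

The parameters of Theorem 2 satisfy $N\ge5000m^5$. Since $\ln N\le(10/e)N^{1/10}$ and $5000^{2/5}>80/e$, we have

$$\sqrt N\ge8m^2\ln N,\qquad L(m^2\gamma)^2\le\Delta,\qquad N\gamma r=\Delta/64.\tag{13}$$

### 1. Proof of Lemma 4

Let $z_k=\sum_{j\le k}\|\zeta_j\|^2$. Set $w_1=0$, and let $w_{k+1}$ be the projection of $w_k+\zeta_k/\sqrt{z_k}$ onto the unit ball. For every $w$ in that ball, nonexpansiveness gives

$$\langle\zeta_k,w-w_k\rangle\le\frac{\sqrt{z_k}}2\big(\|w_k-w\|^2-\|w_{k+1}-w\|^2\big)+\frac{\|\zeta_k\|^2}{2\sqrt{z_k}}.$$

Sum by parts, use $\|w_k-w\|^2\le4$ and (12), and maximize over $w$. The result is

$$\Big\|\sum_k\zeta_k\Big\|\le\sum_k\langle\zeta_k,w_k\rangle+3\sqrt{z_K}.$$

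The $w_k$ are bounded and predictable, so the sum on the right has mean zero. ∎

### 2. Proof of Lemma 5

By (4) and (13), every $x$ within distance $m^2\gamma$ of $y$ satisfies $u_i(x)\le2u_i(y)+S$. This covers all points of the epoch. A batch gradient of agent $i$ at such a point has variance at most

$$s_i^2:=\varphi(2u_i(y)+S)^2/B.$$

The numbers $2u_i(y)+S$ have mean at most $5S$.

If $m=1$, then $n^{-2}\sum_is_i^2\le\nu(5S)^2/(nB)\le r^2$. Since $\beta_i=\beta(0)=1$, both claims follow.

Now let $m=n$. Then

$$\sum_is_i\le n\mu(5S)/\sqrt B\le n^{3/2}r.$$

Hence $\sum_is_i^2\le n^3r^2$, which proves (a).

For (b), let $Z_{i,b}$ be the value of $Z_i$ after block $b$, with $Z_{i,0}=0$. Put

$$A_{i,b}=Z_{i,b}-Z_{i,b-1},\qquad\Sigma=\sum_i\sqrt{Z_{i,n}}.$$

The epoch has $n^2$ steps, so $\mathbb EZ_{i,n}\le2ns_i^2$. By Jensen's inequality,

$$\mathbb E\Sigma\le\sqrt2\,n^2r.\tag{14}$$

Fix block $b$, in which $\beta_i=\beta(Z_{i,b-1})$. Number its steps $1,\dots,n$, call their points $y_1,\dots,y_n$, and put $y_0=y_1$. Let $G_{ij},G_{ij}'$ be the batch gradients in step $j$, and set $\zeta_{ij}=G_{ij}-\nabla f_i(y_j)$. Let $\zeta_{i0}$ be the error of the initial value of $q_i$. After the update in step $t$,

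$$\begin{aligned}q_i-\nabla f_i(y_t)={}&(1-\beta_i)^t\zeta_{i0}+\sum_{j=1}^t(1-\beta_i)^{t-j+1}\big[\nabla f_i(y_{j-1})-\nabla f_i(y_j)\big]\\&+\sum_{j=1}^t\beta_i(1-\beta_i)^{t-j}\zeta_{ij}.\end{aligned}$$

We bound the average over $i$ of each of the three terms.

*Initial error.* Given the history before the block, the $\zeta_{i0}$ are independent and centered, with variances at most $s_i^2/n$. The averaged first term has second moment at most $n^{-3}\sum_is_i^2\le r^2$. Its expected contribution over the epoch is at most $n^2r$.

*Bias.* Each gradient difference has norm at most $r$. The averaged second term thus has norm at most

$$\frac rn\sum_i\frac{1-\beta_i}{\beta_i}\le\frac{\Sigma}{n^2}.$$

Its expected contribution over the epoch is at most $\mathbb E\Sigma$.

*Fresh noise.* Denote the averaged third term by $P_t$. Its summands, ordered by $j$ and then by $i$, are martingale differences, because the $\beta_i$ are fixed before the block. So Lemma 4 applies.

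Within the block, the points $y_j$ do not depend on the primed samples. Hence $\zeta_{ij}$ is the conditional mean of $G_{ij}-G_{ij}'$, given the earlier history and all unprimed samples of the block. Lemma 4 followed by conditional Jensen's inequality gives

$$\mathbb E\|P_t\|\le\frac3n\,\mathbb E\Big(\sum_i\sum_{j=1}^t\beta_i^2(1-\beta_i)^{2(t-j)}\|G_{ij}-G_{ij}'\|^2\Big)^{1/2}.$$

We have $\sum_{k\ge0}\beta_i^2(1-\beta_i)^{2k}\le\beta_i$ and $\sum_j\|G_{ij}-G_{ij}'\|^2=nA_{i,b}$. Cauchy–Schwarz in $t$ therefore yields

$$\sum_{t=1}^n\mathbb E\|P_t\|\le3\,\mathbb E\Big(\sum_i\beta(Z_{i,b-1})A_{i,b}\Big)^{1/2}.\tag{15}$$

It remains to sum (15) over the blocks. Put $\omega_{i,b}=\beta(Z_{i,b-1})-\beta(Z_{i,b})\ge0$, so that $\sum_b\omega_{i,b}\le1$. Since $\beta(z)\le nr/\sqrt z$, inequality (12) gives

$$\sum_b\beta(Z_{i,b})A_{i,b}\le2nr\sqrt{Z_{i,n}}.$$

On every sample path, subadditivity of the square root and Cauchy–Schwarz now give

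$$\begin{aligned}\sum_b\Big(\sum_i\beta(Z_{i,b-1})A_{i,b}\Big)^{1/2}&\le\sum_b\Big(\sum_i\beta(Z_{i,b})A_{i,b}\Big)^{1/2}+\sum_{i,b}\sqrt{\omega_{i,b}A_{i,b}}\\&\le n\sqrt{2r\Sigma}+\Sigma.\end{aligned}$$

By (14), the right side has expectation at most $(2^{3/4}+\sqrt2)n^2r$. The three contributions add up to at most

$$\big[1+\sqrt2+3(2^{3/4}+\sqrt2)\big]n^2r\le12n^2r.\qquad∎$$

### 3. Proof of Theorem 2

*Descent.* Let $a_t=\min\{\|e_t\|,\|\nabla f(x_t)\|\}$. The inner product of $\nabla f(x_t)$ with $\bar q_t/\|\bar q_t\|$ is at least $\|\nabla f(x_t)\|-2\|e_t\|$, and also at least $-\|\nabla f(x_t)\|$. Both bounds remain valid when $\bar q_t=0$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma a_t+\gamma r/2.\tag{16}$$

*Staying in the sublevel set.* Let $X_k$ be the sum of $a_t$ over epoch $k$ if that epoch starts with $F\le2\Delta$, and let $X_k=0$ otherwise. In the first case, (4) and (13) give $\|\nabla f(x_t)\|\le2\sqrt{L\Delta}+m^2r\le3\sqrt{L\Delta}$ throughout the epoch. Hence

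$$0\le X_k\le K:=3m^2\sqrt{L\Delta}.$$

By Lemma 5, the conditional mean of $X_k$ given the earlier epochs is at most $12m^2r$. Using $e^x\le1+2x$ on $[0,1]$ and iterating, we get $\mathbb E\exp(\sum_kX_k/K)\le\exp(24Nr/K)$. The event $E=\{\sum_kX_k\le30Nr\}$ therefore satisfies

$$\mathbb P(E^c)\le e^{-6Nr/K}=e^{-\sqrt N/(4m^2)}\le N^{-2}.$$

On $E$, summing (16) and inducting over the epochs shows that, for all $k\le N$,

$$F(x_k)+\gamma\sum_{t<k}\|\nabla f(x_t)\|\le\Delta+60.5\,N\gamma r\le2\Delta.$$

The average of the $N$ gradient norms is then at most $16\sqrt{L\Delta/N}$. So at least half of them are at most $32\sqrt{L\Delta/N}$.

*Validation.* Given a trajectory in $E$, all candidates miss that half with probability at most $2^{-J}\le N^{-2}$. By Lemma 5(a), each validation estimate has conditional mean squared error at most $r^2/J$. The largest of the $J$ errors thus has conditional second moment at most $r^2$. The gradient norm at $\hat x$ exceeds that at the best candidate by at most twice this error.

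On the two exceptional events we use the deterministic bound $\|\nabla f(x_t)\|\le\sqrt{2L\Delta}+Nr\le\sqrt{NL\Delta}$. Altogether,

$$\mathbb E\|\nabla f(\hat x)\|^2\le2\cdot32^2\frac{L\Delta}N+8r^2+\frac{2L\Delta}N\le\frac{2051L\Delta}N\le\varepsilon^2.$$

*Cost.* By (13), $mJ^2\le16m\ln^2N\le N$. Each agent computes $3N+mJ^2\le4N$ batch gradients. The number of rounds is at most

$$4N\lceil B/Q\rceil\le4N+\frac{256N^2\tau^2}{nQL\Delta}.$$

Since $N\le5001L\Delta/\varepsilon^2$, this proves (9). ∎

## Appendix C. Proofs of the Lower Bounds

### 1. Prescribing the local gaps

The next lemma raises the local gaps by placing distant wells along one extra coordinate.

**Lemma 6.** Let $h_1,\dots,h_n$ be $L$-smooth and bounded below. Suppose that their mean $\bar h$ satisfies $\inf\bar h=\frac1n\sum_i\inf h_i$ and $\bar h(x_0)-\inf\bar h\le\Delta/2$. Let $w_i\ge0$ have mean $\bar w\le S/2$, and let $h_i$ have an unbiased oracle with variance at most $\varphi(w_i)^2$.

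For every $z_0>0$ there is a problem in $\mathcal P$ of the form $f_i(x,z)=h_i(x)+\psi_i(z)$, started at $(x_0,0)$, with the following property. On $\{z\le z_0\}$, all $\psi_i$ vanish and the oracles are the given ones with a zero appended.

*Proof.* Choose smooth functions $\chi_0,\dots,\chi_n$ with range $[0,1]$ and disjoint compact supports in $(z_0,\infty)$. Make them wide enough that $|\chi_j''|\le L/(nS)$. Let $i'$ be the cyclic successor of $i$ in $\{1,\dots,n\}$, and set

$$\psi_i=-\frac\Delta Sw_i\chi_0-w_i\chi_i+w_{i'}\chi_{i'}.$$

Each $f_i$ is $L$-smooth, and $\min\psi_i=-w_i$. The mean of the $\psi_i$ is $-(\Delta\bar w/S)\chi_0$. Consequently,

$$F(x_0,0)\le\frac\Delta2+\frac{\Delta\bar w}S\le\Delta,\qquad\sigma_f^*=\frac{H\bar w}S\le H.$$

For $z\le z_0$ we have $u_i(x,z)\ge w_i$, so the given oracles satisfy Assumption 1 there. For $z>z_0$, let the oracles return exact gradients. ∎

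### 2. Proof of Theorem 3

We use [22, Theorem 3] in the following form, where the output counts as one further query.

> There are numerical $c_0,c_1>0$ such that the following holds for all $L,\Delta',\sigma>0$ and $0<\varepsilon'\le c_1\sqrt{L\Delta'}$. Let a randomized algorithm make at most $K$ oracle calls, with $K+1<c_0L\Delta'\sigma^2/\varepsilon'^4$. Then there is an $L$-smooth $h$ in some finite dimension, with $h(0)-\inf h\le\Delta'$, and an unbiased oracle $g$ of variance at most $\sigma^2$, for which the output satisfies $\mathbb E\|\nabla h(\hat x)\|>\varepsilon'$.

If $\mu(S/2)=0$, then $\nu(S/2)=0$ and there is nothing to prove. Assume otherwise.

*General algorithms.* By Lemma 1(a), choose $k$ such that $\theta=k/n$ and $w=S/(2\theta)$ satisfy $\theta\varphi(w)\ge\mu(S/2)/3$. Set

$$\Delta'=\frac{\Delta}{2\theta},\qquad\varepsilon'=\frac\varepsilon\theta,\qquad\sigma=\varphi(w).$$

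The condition on $\varepsilon'$ holds if $c\le c_1^2/2$.

Given $(h,g)$, assign $h_i=h$, the oracle $g$, and $w_i=w$ to the agents $i\le k$. Assign $h_i=0$, the zero oracle, and $w_i=0$ to the others. Run the distributed algorithm from the origin on the functions $(x,z)\mapsto h_i(x)$, and keep the $x$-part of its output. This defines a single-machine algorithm that makes at most $kQT$ calls to $g$.

Suppose that $2kQT<c_0L\Delta'\sigma^2/\varepsilon'^4$. The cited theorem then provides $(h,g)$ with $\theta\,\mathbb E\|\nabla h(\hat x)\|>\varepsilon$.

Let $E(z_0)$ be the event that every query has last coordinate at most $z_0$. There are finitely many queries, so these events increase to an event of probability one as $z_0\to\infty$. By monotone convergence, some $z_0>0$ satisfies

$$\theta\,\mathbb E\big[\|\nabla h(\hat x)\|\mathbf 1_{E(z_0)}\big]>\varepsilon.$$

Apply Lemma 6 with this $z_0$, and run the algorithm on the resulting problem with the same randomness. The two runs agree on $E(z_0)$. Also $\|\nabla f(x,z)\|\ge\theta\|\nabla h(x)\|$ everywhere. This contradicts the assumed guarantee on $\mathcal P$. Hence $2kQT\ge c_0L\Delta'\sigma^2/\varepsilon'^4$, which gives

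$$T\ge\frac{c_0L\Delta\,\theta^2\varphi(w)^2}{4nQ\varepsilon^4}\ge\frac{c_0L\Delta\,\mu(S/2)^2}{36nQ\varepsilon^4}.$$

*Averaging algorithms.* Now choose $k$ so that $\theta\varphi(w)^2\ge\nu(S/2)^2/3$, with $\theta$, $w$, and $w_i$ defined from $k$ as before. Take $\Delta'=\Delta/2$, $\varepsilon'=\varepsilon$, $\sigma=\theta\varphi(w)$, and $h_i=h$ for all $i$.

Agents $i\le k$ return $\nabla h+(g-\nabla h)/\theta$, which has variance at most $\varphi(w)^2$. The other agents return $\nabla h$. The mean response equals the mean of $k$ independent calls to $g$, so the algorithm can again be simulated with $kQT$ calls. The preceding argument, now with $\|\nabla f(x,z)\|\ge\|\nabla h(x)\|$, yields

$$T\ge\frac{c_0L\Delta\,\theta\varphi(w)^2}{4nQ\varepsilon^4}\ge\frac{c_0L\Delta\,\nu(S/2)^2}{36nQ\varepsilon^4}.\qquad∎$$

### 3. Proof of Theorem 4

Suppose that every agent has the objective $\frac\lambda2\|x\|^2$. Let $\bar y_k$ be the mean local iterate after $k$ local steps in total, so that $x_t=\bar y_{tQ}$. With $\bar\zeta_k$ denoting the mean noise, $\bar y_{k+1}=(1-\alpha\lambda)\bar y_k-\alpha\bar\zeta_k$. Conditioning on the past gives, in $[0,\infty]$,

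$$\mathbb E\|\bar y_{k+1}\|^2=(1-\alpha\lambda)^2\mathbb E\|\bar y_k\|^2+\alpha^2\mathbb E\|\bar\zeta_k\|^2.\tag{17}$$

(a) We use one of two problems. The first is scalar and noiseless, with $\lambda=\min\{L,1/(2\alpha QT)\}$ and $\lambda x_0^2=\Delta$. Bernoulli's inequality gives $(1-\alpha\lambda)^{tQ}\ge1/2$ for $t\le T$. Therefore

$$\min_{t\le T}|f'(x_t)|^2\ge\min\Big\{\frac{L\Delta}4,\frac\Delta{8\alpha QT}\Big\}.\tag{18}$$

For the second, choose $w_i\ge0$ with mean at most $S/2$ such that

$$V:=\frac1{n^2}\sum_i\varphi(w_i)^2\ge\frac{\nu(S/2)^2}{2n}.$$

Apply Lemma 6 to $h_i=\frac L2\|x\|^2$ on $\mathbb R^d$, with $L\|x_0\|^2=\Delta$ and additive noise $\mathcal N(0,\varphi(w_i)^2I_d/d)$. The extra coordinate stays at zero.

Put $a_k=\mathbb E\|\bar y_k\|^2$. By (17), $a_{k+1}=(1-\alpha L)^2a_k+\alpha^2V$. Induction gives $a_k\ge\min\{\Delta/L,\alpha V/(2L)\}$ for all $k$.

Each $\bar y_k$ is Gaussian with isotropic covariance, so $\operatorname{Var}\|\bar y_k\|^2\le2a_k^2/d$. Take $d\ge3200T$. Chebyshev's inequality and a union bound show that, with probability at least $0.99$,

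$$\min_{t\le T}\|\nabla f(x_t)\|^2\ge\min\Big\{\frac{3L\Delta}4,\frac{3\alpha LV}8\Big\}.\tag{19}$$

The product of the second entries in (18) and (19) is at least $L\Delta\nu(S/2)^2/(64nQT)$. One of the two problems thus satisfies the claim.

(b) Choose $\lambda\in\{L,L/2\}$ with $\alpha\lambda\ne1$. Take $f_i(x)=\lambda x^2/2$ and $\lambda x_0^2/2=\Delta$. Only agent 1 is noisy. If its first noise is $\zeta$, its second query point is $(1-\alpha\lambda)x_0-\alpha'\zeta$, where $\alpha'=\alpha$ for $Q\ge2$ and $\alpha'=\alpha/n$ for $Q=1$.

The hypothesis implies $\limsup_{u\to\infty}\varphi(u)^2/u=\infty$. We can therefore choose $|x_0|<y_1<y_2<\cdots\to\infty$ such that

$$\varphi(\lambda y_j^2/2)^2\ge2^jy_j^2,\qquad b_j:=\frac{y_j-(1-\alpha\lambda)x_0}{\alpha'}\ge1.$$

Let $c'=\frac12\min\{1,\varphi(\Delta)^2\}$. At $x_0$, let the noise take each of the values $\pm b_j$ with probability $c'2^{-j}/b_j^2$, and let it be zero otherwise. Its variance is $2c'\le\varphi(\Delta)^2$. At every other $x$, let the noise be $\pm\varphi(\lambda x^2/2)$ with equal probabilities. This problem belongs to $\mathcal P$.

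The second query point of agent 1 equals $y_j$ with probability $c'2^{-j}/b_j^2$. Its second noise thus has second moment at least $c'\sum_jy_j^2/b_j^2$, which is infinite because $y_j/b_j\to\alpha'$. Since $\alpha\lambda\ne1$, (17) gives $\mathbb E\bar y_k^2=\infty$ for all $k\ge2$. ∎

## References

[1] K. Huang, X. Li, and S. Pu, "Distributed stochastic optimization under a general variance condition," arXiv:2301.12677.

[2] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239.

[3] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

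[5] Y. Lei, T. Hu, G. Li, and K. Tang, "Stochastic gradient descent for nonconvex learning without bounded gradient assumptions," arXiv:1902.00908.

[6] A. Khaled and P. Richtárik, "Better theory for SGD in the nonconvex world," arXiv:2002.03329.

[7] K. Huang, S. Pu, and A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714.

[8] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," arXiv:2306.16504.

[9] C. De Sa, S. Kale, J. D. Lee, A. Sekhari, and K. Sridharan, "From gradient flow on population loss to learning with stochastic gradient descent," NeurIPS, 2022.

[10] D. Y. Cao, A. Y. Chen, K. Sridharan, and B. Tang, "Efficiently escaping saddle points under generalized smoothness via self-bounding regularity," arXiv:2503.04712.

[11] V. Patel, S. Zhang, and B. Tian, "Global convergence and stability of stochastic gradient descent," NeurIPS, 2022.

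[12] A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi, "Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance," arXiv:2604.16620.

[13] W. B. Wu, "Ordinary nonconvex SGD under distance-dependent moments," arXiv:2609.30499.

[14] H. Chen, K. Wei, and L. Luo, "Decentralized non-convex stochastic optimization with heterogeneous variance," arXiv:2602.11789.

[15] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543.

[16] H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie, "Convex and non-convex optimization under generalized smoothness," arXiv:2306.01264.

[17] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," ICML, 2020.

[18] X. Gong, J. Hao, and M. Liu, "Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization," NeurIPS, 2025.

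[19] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

[20] B. Davis, "On the integrability of the martingale square function," Israel J. Math., 1970.

[21] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," COLT, 2017.

[22] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," Math. Program., 2023; arXiv:1912.02365.

[23] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," Found. Comput. Math., 2017.
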